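# On a Monotone Quantity in the Steepest Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nocedal, Sartenaer and Zhu described the gradient norms produced by the steepest descent method, with exact line searches, on a strongly convex quadratic. They bounded the growth in one step. For distinct eigenvalues and an initial gradient with nonzero components along both extreme eigenvectors, they also found the limiting ratios of successive norms. Their proof relies on the Kantorovich inequality and on the asymptotic theory of Akaike and Forsythe. We give a short proof of the whole theorem that uses neither. It rests on one identity, which shows that the product of the two extreme components of the normalized gradient never decreases in absolute value.

**Keywords:** steepest descent method, quadratic functions, gradient norm, Akaike's theorem

## 1. Introduction

On a strongly convex quadratic, the steepest descent method with exact line searches typically settles into a zigzag in the plane of the two extreme eigenvectors of the Hessian. This was proved by Akaike [2]. Nocedal, Sartenaer and Zhu [8] worked out the consequences for the gradient norm and collected them in their Theorem 5.2. The hard part of that theorem is the existence of the limiting zigzag, for which they cite Akaike and Forsythe [6]. In this paper we prove the entire theorem, including that part, from the definition of the method.

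The problem is to minimize

$$f(x)=\tfrac12 (x-x^*)^TQ(x-x^*),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $Q$ is symmetric and positive definite.

Our proof follows the absolute value of the product of the first and last eigencomponents of the normalized gradient. This number is bounded. When the eigenvalues are distinct and the number is initially positive, each step increases it by at least a fixed multiple of the sum of the squares of all the other components. Those squares are therefore summable over the iterations. The orthogonality of successive gradients then forces the zigzag.

Section 2 fixes the setting and reviews the earlier proofs. Section 3 derives the basic identity and the one-step bound. Section 4 contains the asymptotic analysis and ends with the full theorem of [8], stated as Theorem 4.4. Section 5 adds three short remarks.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm. The eigenvalues of $Q$ are $0<\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $\xi_1,\dots,\xi_n$, and $\gamma=\lambda_n/\lambda_1$. The value and gradient of $f$ at the iterate $x^{(k)}$ are $f^{(k)}$ and $g^{(k)}=Q(x^{(k)}-x^*)$.

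## 2. The method and earlier proofs of Akaike's theorem

As long as $g^{(k)}\ne0$, the method sets

$$x^{(k+1)}=x^{(k)}-\theta^{(k)}g^{(k)},\qquad \theta^{(k)}=\frac{\|g^{(k)}\|^2}{(g^{(k)})^TQg^{(k)}}. \tag{2.1}$$

Thus $g^{(k+1)}=(I-\theta^{(k)}Q)g^{(k)}$, and this vector is orthogonal to $g^{(k)}$. Define

$$\alpha_i^{(k)}=\xi_i^Tg^{(k)},\qquad y_i^{(k)}=\frac{\alpha_i^{(k)}}{\|g^{(k)}\|},\qquad r_k=\frac{\|g^{(k+1)}\|^2}{\|g^{(k)}\|^2}.$$

In these coordinates the iteration reads

$$\alpha_i^{(k+1)}=m_i^{(k)}\alpha_i^{(k)},\qquad m_i^{(k)}=1-\theta^{(k)}\lambda_i,\qquad \frac1{\theta^{(k)}}=\sum_{i=1}^n\lambda_i\big(y_i^{(k)}\big)^2. \tag{2.2}$$

The asymptotic results use the following hypothesis, which is equivalent to Assumptions 1 and 2 of [8] taken together.

**Assumption A.** We have $n\ge2$, $\lambda_1<\dots<\lambda_n$ and $\alpha_1^{(0)}\alpha_n^{(0)}\ne0$.

Akaike [2] regards the numbers $(y_i^{(k)})^2$ as a probability distribution on the spectrum, and starts from the fact that its variance is nondecreasing in $k$. Other proofs and extensions were given by Forsythe [6], by Pronzato, Wynn and Zhigljavsky [9], by Afanasjew, Eiermann, Ernst and Güttel [1], and by Gonzaga and Schneider [7].

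Two recent treatments are the natural points of comparison, and both also start from the variance. In their simplified proof, Faber, Liesen and Tichý [5, Theorems 3.3–3.5, 4.2 and 4.3] deduce that $y^{(k+2)}-y^{(k)}\to0$. They then show that the set of limit points of $y^{(2k)}$ is connected, that each limit point has exactly two nonzero components, and that there are only finitely many limit points. Colbrook, Stepaniants and Townsend [4, Lemma 2.1] treat restarted conjugate gradients with any restart length. For steepest descent, their lemma bounds the two-step changes of $1/\theta^{(k)}$ by the increments of the variance, sums these bounds, and shows that each limit point has two nonzero components. In both approaches a further argument is needed to show that the surviving components are the first and the last.

Our proof does not use the monotonicity of the variance and never examines a set of limit points. One telescoping sum shows both that the extreme components survive and that all the others vanish.

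Several of its ingredients are known. The inequality in Lemma 3.1 is the variance bound of Bhatia and Davis [3], with its usual proof. Convergence along each parity is obtained from summable two-step increments, as in [4, Lemma 2.1]. The closest relative of our monotone quantity that we know is in [4, Lemma 2.2]. There, certain combinations of logarithms of the squared components are shown to be eventually monotone, once the restart polynomials are known to converge. The idea behind Lemma 4.3 is Akaike's, and Theorem 4.2 is a substitution much like the one in [8]. What we believe to be new is the monotonicity relation (4.2) and the resulting proof of Theorem 4.1.

## 3. Growth of the gradient norm in one step

This section does not require Assumption A.

**Lemma 3.1.** *If $g^{(k)}\neq0$, then*

$$-m_1^{(k)}m_n^{(k)}=r_k+d_k,\qquad\text{where}\quad d_k=\big(\theta^{(k)}\big)^2\sum_{i=1}^n(\lambda_i-\lambda_1)(\lambda_n-\lambda_i)\big(y_i^{(k)}\big)^2\ge0. \tag{3.1}$$

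**Proof:** We omit the superscript $k$. By (2.2),

$$\sum_i y_i^2=1,\qquad \sum_i m_iy_i^2=0,\qquad \sum_i m_i^2y_i^2=r_k .$$

Hence $d_k=\sum_i(m_1-m_i)(m_i-m_n)y_i^2=-m_1m_n-r_k$. □

**Theorem 3.2.** *If $g^{(k)}\ne0$, then*

$$r_k\le R:=\frac{(\gamma-1)^2}{4\gamma}. \tag{3.2}$$

**Proof:** Since $\gamma m_1-m_n=\gamma-1$, Lemma 3.1 gives

$$4\gamma r_k\le-4\gamma m_1m_n\le(\gamma m_1-m_n)^2=(\gamma-1)^2. \qquad\square$$

## 4. Limiting behavior of the gradient

We now consider the product of the extreme components, the weight of the remaining ones, and the slope of the gradient in the plane of $\xi_1$ and $\xi_n$:

$$p_k=\big|y_1^{(k)}y_n^{(k)}\big|,\qquad w_k=\sum_{1<i<n}\big(y_i^{(k)}\big)^2,\qquad t_k=\frac{y_n^{(k)}}{y_1^{(k)}}=\frac{\alpha_n^{(k)}}{\alpha_1^{(k)}}.$$

**Theorem 4.1.** *Under Assumption A the method never terminates, $0<p_0\le p_1\le\cdots$, and $\sum_kw_k<\infty$. Moreover, there is a number $c\neq0$ such that*

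$$t_{2k}\to c,\qquad t_{2k+1}\to-1/c. \tag{4.1}$$

**Proof:** Suppose that $p_k>0$, as is the case for $k=0$. Then $g^{(k)}$ is not an eigenvector of $Q$, so $g^{(k+1)}\neq0$. By (2.2) and (3.1),

$$p_{k+1}=\frac{\big|m_1^{(k)}m_n^{(k)}\big|}{r_k}\,p_k=p_k+\frac{p_kd_k}{r_k}\ge p_k. \tag{4.2}$$

By induction this holds for every $k$. In particular, $|y_1^{(k)}|$ and $|y_n^{(k)}|$ lie in $[p_0,1]$, and so $|t_k|\ge p_0$.

Since $\theta^{(k)}\ge1/\lambda_n$, we have $d_k\ge\kappa w_k$ with $\kappa=(\lambda_2-\lambda_1)(\lambda_n-\lambda_{n-1})/\lambda_n^2>0$. Thus (4.2) and (3.2) give

$$p_{k+1}-p_k\ge\frac{p_0\kappa}{R}\,w_k .$$

As $p_k\le1$, summing over $k$ shows that $\sum_kw_k<\infty$.

Let $e_k=1+t_kt_{k+1}$. The orthogonality of $g^{(k)}$ and $g^{(k+1)}$ says that

$$y_1^{(k)}y_1^{(k+1)}e_k=-\sum_{1<i<n}y_i^{(k)}y_i^{(k+1)}.$$

Hence $|e_k|\le(w_k+w_{k+1})/(2p_0^2)$, which is summable. Therefore

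$$|t_{k+2}-t_k|=\frac{|e_{k+1}-e_k|}{|t_{k+1}|}\le\frac{|e_k|+|e_{k+1}|}{p_0}$$

is summable as well. It follows that $t_{2k}$ has a limit $c$, with $|c|\ge p_0$, and that $t_{2k+1}=(e_{2k}-1)/t_{2k}\to-1/c$. □

### 4.1. Ratios of gradient norms and of function values

The rates of convergence now follow by substitution.

**Theorem 4.2.** *Under Assumption A, with $c$ as in* (4.1),

$$r_{2k}\to\frac{c^2(\gamma-1)^2}{(1+c^2\gamma)^2},\qquad r_{2k+1}\to\frac{c^2(\gamma-1)^2}{(c^2+\gamma)^2}, \tag{4.3}$$

*and*

$$\lim_{k\to\infty}\frac{\|g^{(k+2)}\|}{\|g^{(k)}\|}=\lim_{k\to\infty}\frac{f^{(k+1)}}{f^{(k)}}=\frac{c^2(\gamma-1)^2}{(c^2+\gamma)(1+c^2\gamma)}. \tag{4.4}$$

**Proof:** Let $k\to\infty$ through one parity, and put $s=c^2$ for even $k$ and $s=c^{-2}$ for odd $k$. By Theorem 4.1, $t_k^2\to s$ and $w_k\to0$. Hence $(y_1^{(k)})^2\to1/(1+s)$, $(y_n^{(k)})^2\to s/(1+s)$ and $d_k\to0$. By (2.2),

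$$m_i^{(k)}\to1-\frac{(1+s)\lambda_i}{\lambda_1+s\lambda_n}=\frac{s(\lambda_n-\lambda_i)-(\lambda_i-\lambda_1)}{\lambda_1+s\lambda_n}. \tag{4.5}$$

Inserting the cases $i=1$ and $i=n$ in (3.1) gives $r_k\to s(\gamma-1)^2/(1+s\gamma)^2$, which is (4.3). Since $\|g^{(k+2)}\|/\|g^{(k)}\|=\sqrt{r_kr_{k+1}}$, the first limit in (4.4) has the stated value.

Next, $2f^{(k)}=(g^{(k)})^TQ^{-1}g^{(k)}$, so

$$\frac{2f^{(k)}}{\|g^{(k)}\|^2}=\sum_i\frac{(y_i^{(k)})^2}{\lambda_i}\to\frac{s+\gamma}{\lambda_n(1+s)},\qquad \frac{2f^{(k+1)}}{\|g^{(k+1)}\|^2}\to\frac{1+s\gamma}{\lambda_n(1+s)}.$$

Here the second limit is the first with $s$ replaced by $1/s$. Dividing, and using the limit of $r_k$, we obtain

$$\frac{f^{(k+1)}}{f^{(k)}}\to\frac{s(\gamma-1)^2}{(s+\gamma)(1+s\gamma)}.$$

This expression is unchanged when $s$ is replaced by $1/s$, so both parities give the value in (4.4). □

### 4.2. Range of the constant $c$

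An interior component that is never annihilated must still die out relative to the extreme ones, and this restricts $c$. Following [8], let

$$\mathcal I=\Big\{i:\ \lambda_1<\lambda_i<\lambda_n,\ \ \alpha_i^{(0)}\ne0,\ \ \lambda_i\ne1/\theta^{(k)}\text{ for all }k\ge0\Big\}. \tag{4.6}$$

When $\mathcal I$ is nonempty, let

$$\delta=\min_{i\in\mathcal I}\frac{|2\lambda_i-\lambda_1-\lambda_n|}{\lambda_n-\lambda_1},\qquad \eta_\delta=4\,\frac{1+\delta^2}{1-\delta^2},\qquad \phi_\delta=\frac{2+\eta_\delta+\sqrt{\eta_\delta^2+4\eta_\delta}}{2}. \tag{4.7}$$

**Lemma 4.3.** *If Assumption A holds and $\mathcal I$ is nonempty, then $\phi_\delta^{-1}\le c^2\le\phi_\delta$.*

**Proof:** Choose $i\in\mathcal I$ attaining the minimum in (4.7). Put $a=(\lambda_i-\lambda_1)/(\lambda_n-\lambda_1)$ and $b=1-a$, so that $|a-b|=\delta$ and $4ab=1-\delta^2>0$.

The numbers $z_k=\alpha_i^{(k)}/\alpha_1^{(k)}$ are nonzero by (2.2) and (4.6). They tend to zero because $z_k^2\le w_k/p_0^2$. By (4.5), the ratio $z_{k+1}/z_k=m_i^{(k)}/m_1^{(k)}$ tends to $b-a/s$ along each parity. Hence

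$$\frac{z_{k+2}}{z_k}\to(b-ac^{-2})(b-ac^2)=1-ab\,(c+c^{-1})^2.$$

This limit is at least $-1$, since otherwise $|z_{2k}|$ would eventually increase and could not tend to zero. Therefore

$$(c+c^{-1})^2\le\frac{8}{1-\delta^2}=4+\eta_\delta ,$$

that is, $c^4-(2+\eta_\delta)c^2+1\le0$. The roots of this quadratic in $c^2$ are $\phi_\delta^{-1}$ and $\phi_\delta$. □

### 4.3. Summary

We have now proved every assertion of [8, Theorem 5.2].

**Theorem 4.4** (Nocedal, Sartenaer and Zhu). *Let the iteration* (2.1) *be applied to the function* (1.1).

(i) *At every step, that is, whenever $g^{(k)}\neq0$,*

$$\frac{\|g^{(k+1)}\|^2}{\|g^{(k)}\|^2}\le\frac{(\gamma-1)^2}{4\gamma}.$$

(ii) *Under Assumption A there is a constant $c\ne0$ such that*

$$\lim_{k\to\infty}\frac{\|g^{(2k+1)}\|^2}{\|g^{(2k)}\|^2}=\frac{c^2(\gamma-1)^2}{(1+c^2\gamma)^2},\qquad \lim_{k\to\infty}\frac{\|g^{(2k+2)}\|^2}{\|g^{(2k+1)}\|^2}=\frac{c^2(\gamma-1)^2}{(c^2+\gamma)^2},$$

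$$\lim_{k\to\infty}\frac{\|g^{(k+2)}\|}{\|g^{(k)}\|}=\lim_{k\to\infty}\frac{f^{(k+1)}}{f^{(k)}}=\frac{c^2(\gamma-1)^2}{(c^2+\gamma)(1+c^2\gamma)}.$$

*This constant has the following properties:*

(a) $\displaystyle c=\lim_{k\to\infty}\alpha_n^{(2k)}/\alpha_1^{(2k)}=-\lim_{k\to\infty}\alpha_1^{(2k+1)}/\alpha_n^{(2k+1)}$;

(b) *it is uniquely determined by the starting point (measured from $x^*$) and the eigenvalues and eigenvectors of $Q$;*

(c) *if the set $\mathcal I$ in* (4.6) *is nonempty, then $\phi_\delta^{-1}\le c^2\le\phi_\delta$, with $\phi_\delta$ given by* (4.7).

**Proof:** Part (i) is Theorem 3.2, and the limits in (ii) are Theorem 4.2. Property (a) is (4.1), and (c) is Lemma 4.3. For (b), the recursion (2.2) determines every $t_k$, and hence $c$, from the eigenvalues and the numbers $\alpha_i^{(0)}=\lambda_i\xi_i^T(x^{(0)}-x^*)$. □

## 5. Final remarks

Assumption A remains in force in this section.

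*The limiting directions.* Akaike's theorem on the normalized gradients themselves follows at once. By (3.1), $m_1^{(k)}m_n^{(k)}<0$. Since $m_1^{(k)}>m_n^{(k)}$, the factor $m_1^{(k)}$ is positive, so $y_1^{(k)}$ keeps its initial sign $\sigma$. Theorem 4.1 then gives

$$\frac{g^{(2k)}}{\|g^{(2k)}\|}\to\sigma\,\frac{\xi_1+c\,\xi_n}{\sqrt{1+c^2}},\qquad \frac{g^{(2k+1)}}{\|g^{(2k+1)}\|}\to\sigma\,\frac{\xi_1-c^{-1}\xi_n}{\sqrt{1+c^{-2}}}.$$

*A second restriction on $c$.* The nondecreasing sequence $p_k$ tends to $|c|/(1+c^2)$. Thus, whether or not $\mathcal I$ is empty, every iterate (including the starting point) gives the bound

$$|c|+\frac1{|c|}\le\frac{\|g^{(k)}\|^2}{\big|\alpha_1^{(k)}\alpha_n^{(k)}\big|}, \tag{5.1}$$

and the right hand side converges monotonically to the left.

*The case $n=2$.* Here $w_k=d_k=e_k=0$, so $t_{k+1}=-1/t_k$ and $c=t_0$. The ratios in (4.3) and (4.4) then equal their limits for every $k$, as found in [8, Section 6], and (5.1) is an equality.
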